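# Feature-Based Time Discretization and Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Module-based reinforcement learning takes a decision only when a feature changes, and relies on the resulting process being an ε-stationary MDP. We ask which sets of modules permit this when the designer is free to choose the features. For a robot that moves back and forth along finitely many directions in $\mathbb R^d$ and senses which convex cell it is in, the answer is the same for every $\varepsilon<1/2$. A suitable sensor and finite-window feature exist if and only if the directions belong to a root system. The sensor can be a grid if and only if the root system can be chosen crystallographic. Thus a grid supports at most 6 directions in the plane, 9 in space, 24 in dimension four and 120 in dimension eight, and these numbers are attained. We also classify the directions that need no memory, of which there can be at most $\lfloor 3d/2\rfloor$. Finally, on fine cubic grids we prove the sharp limit $d^2$ for arbitrary finite memory and non-linear modules.

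## 1 Introduction

Tabular reinforcement learning (RL) needs finitely many states and actions and a discrete clock, and a robot has none of these. Kalmár, Szepesvári and Lőrincz [13] proposed a way of supplying all three. Controllers called modules serve as actions, features serve as states, and time advances whenever the feature value changes. They called the resulting process *ε-stationary* if its transition probabilities stay within ε of a fixed matrix, and proved that model-based RL then has an asymptotic error proportional to ε. They suggested providing more modules than strictly necessary, and expected that well-designed modules and features would keep ε small however the modules are switched.

In this article we ask how the feature-based clock constrains the modules. *For which sets of modules do such features exist, and how many modules can there be?* We study the simplest modules, those that drive the robot forwards or backwards in a fixed direction. One might expect that any number of them can be handled by a fine enough sensor and a long enough window of past readings. This turns out to be false. The directions must be those of reflections in a finite group, even though no symmetry is assumed of the sensor.

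Section 2 describes the model and shows that ε can either be made zero or not be brought below $1/2$. Section 3 contains the classification theorems. Earlier work is discussed in Section 4, and Section 5 gives our conclusions.

## 2 Feature-based Time Discretization

We first describe the robot and its clock, and then the three kinds of features considered in [13]. For each kind we reduce ε-stationarity to a condition on the sensor.

### 2.1 Modules and Sensors

Let $d\ge2$, and let $V=\{v_1,\dots,v_m\}$ consist of non-zero, pairwise non-parallel vectors spanning $\mathbb R^d$. We call them *directions*. Each gives two *modules*, which move the robot with velocities $v_i$ and $-v_i$.

A *sensor* is a locally finite family of convex $d$-polytopes, called *cells*, any two of which are disjoint or meet in a common face. Their union is the *arena* and their facets are the *walls*. The sensor's *reading* is the current cell. For a wall $F$ of $K$, we write $K^F$ for the reading on the other side. If there is no cell on that side, $K^F$ is a separate "bumper" reading, at which only modules leading back into $K$ may be used. Different walls of $K$ lead to different readings. A *grid* is a sensor that tiles $\mathbb R^d$ by the lattice translates of one cell.

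The clock ticks when the reading changes. The state at a tick is therefore a pair $(x,K)$, where $K$ has just been entered and $x$ lies on a wall $F$ of $K$. A module $a$ is *admissible* if it is not parallel to $F$, and it acts as follows.

- If $a$ points out of $K$, the robot recrosses $F$ at once and the new state is $(x,K^F)$.
- If $a$ points into $K$, the robot follows a chord to a point $x'$ of another wall $F'$, and the new state is $(x',K^{F'})$.

The initial state has a positive density on each side of each wall. We discard the null set of initial states from which a face of dimension below $d-1$ can be hit.

Every step can be *undone*: a step of the first type by $-a$, and one of the second type by the sequence $-a,-a,a$.

### 2.2 Features and ε-stationarity

A *history* lists the readings $K_{-1},K_0,\dots,K_t$ and the modules used. Here $K_{-1}$ is the reading across the initial wall, so that $(K_{t-1},K_t)$ always identifies the current wall. A history is *possible* if it has positive probability when its modules are used.

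A *feature* $f_t$ is a function of the history from which $K_t$ can be read off. We distinguish three kinds.

- The *sensor-based* feature is $f_t=K_t$.
- A *window* feature is a function of the last $k$ readings and modules, for some fixed $k$.
- A *recursive* feature is $f_t=(K_t,z_t)$, where the memory $z_t=R(K_t,a_{t-1},f_{t-1})$ ranges over a finite set.

A feature is *ε-stationary* if there are transition probabilities $p^*$ such that

$$\bigl|P(f_{t+1}=g\mid \text{history},\,a_t=a)-p^*(f_t,a,g)\bigr|\le\varepsilon$$

for every possible history, admissible $a$ and value $g$. This is the notion of [13], conditioned on the past, as the martingale argument there requires, and demanded of all switching strategies. For $\varepsilon=0$ the feature process is an MDP.

**From now on, fix any $\varepsilon\in[0,1/2)$.**

Call a cell *matched* if, for each $i$ and each wall $F$ not parallel to $v_i$, the chords parallel to $v_i$ that start on $F$ all end on a single wall. Applying this to both walls shows that they have the same projection along $v_i$.

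Call two states *equivalent* if they are on the same side of the same wall and every sequence of modules, stopped at its first inadmissible term, yields the same readings from both.

**Theorem 1.**

*(a) The sensor-based feature is ε-stationary if and only if each module points out of each cell through exactly one wall.*

*(b) Some window feature is ε-stationary if and only if every cell is matched.*

*(c) For a sensor with finitely many cells, some recursive feature is ε-stationary if and only if finitely many equivalence classes contain almost all states.*

*In each case the condition yields a feature of the same kind with $\varepsilon=0$.*

*Proof.* All three parts use the following observation.

**Lemma 1.** *Suppose two possible histories end with the same value of an ε-stationary feature. If a module is admissible after both, and its next reading is certain after each, then the next feature values, and hence the next readings, agree.*

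*Proof.* Each of the two values has $p^*$-probability at least $1-\varepsilon>1/2$. ∎

(a) If $a$ points out of $K$ through two walls, starting on these walls contradicts Lemma 1. If the exit wall is always unique, then $K_t$ and $a_t$ determine $K_{t+1}$.

(b) If $K$ is not matched, some module $a$ leads from a wall $F$ to each of two walls $F',F''$ with positive probability. Start on $F$, use $a$, undo the step, and then repeat $-a,a$ until the window holds nothing but recrossings of $F$. This gives two possible histories with the same feature value. After one of them $a$ certainly leads to $K^{F'}$, and after the other to $K^{F''}$, contradicting Lemma 1.

Conversely, if all cells are matched, the feature $(K_{t-1},K_t)$ has deterministic transitions.

(c) Enumerate the finite sequences of modules. Execute the first $n$ of them, undoing each, and record the readings. The outcomes of these $n$ sequences are now certain. By Lemma 1, applied step by step, different records obtained from the same side of the same wall end in different feature values. Hence the number of records of positive probability is bounded independently of $n$. The records define successively finer partitions of the states, so these partitions stabilize up to null sets. This proves necessity.

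Conversely, the current class and the module determine the next reading and the next class, and classes of positive measure lead to classes of positive measure. Let the memory hold the partial map that sends each such initial class consistent with the history to the corresponding current class. This memory is finite and recursive, and it determines the conditional law of the next reading. ∎

The defect in (b) also appears in the long-run frequencies that a learner estimates. For the feature $(K_{t-1},K_t)$, repeating $a,-a,-a,a$ is a stationary switching function. Under it, the estimated law of the transition from $F$ is a point mass at $F'$ with positive probability, and a point mass at $F''$ with positive probability.

## 3 The Possible Sets of Modules

We now fix the directions and let the designer choose the sensor. Window features are treated first, followed by sensor-based and recursive ones.

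### 3.1 Window Features

We say that $V$ *lies in a root system* if, for some inner product on $\mathbb R^d$, the orthogonal reflections along $v_1,\dots,v_m$ generate a finite group. It lies in a *crystallographic* root system if the inner product can be chosen so that this group also preserves a lattice of rank $d$. The lengths of the $v_i$ play no role.

**Theorem 2 (Root system theorem).** *There is a sensor with an ε-stationary window feature if and only if $V$ lies in a root system.*

*Proof.* If the reflections generate a finite group, take any $d$-polytope invariant under it. The reflection along $v_i$ reverses each chord parallel to $v_i$ and maps walls onto walls. So the polytope is matched, and it can serve as the only cell.

For the converse, let $K$ be a matched cell. It need not have any affine symmetry. We first find combinatorial symmetries and then make them linear.

*Chord reversal.* Fix $i$. In coordinates $(y,s)$, with $s$ running along $v_i$, write

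$$K=\{(y,s): y\in P,\ \beta^-(y)\le s\le\beta^+(y)\},\qquad \tau_i(y,s)=\bigl(y,\ \beta^-(y)+\beta^+(y)-s\bigr).$$

The map $\tau_i$ is a continuous involution of $K$. Each wall is *upper* (in the graph of $\beta^+$), *lower* (in the graph of $\beta^-$), or parallel to $v_i$. Since $K$ is matched, $\tau_i$ exchanges upper and lower walls. It maps each parallel wall onto itself. Proper faces are intersections of walls, so $\tau_i$ induces an automorphism of the face lattice.

A *flag* is a chain of faces of dimensions $0,\dots,d-1$. Let $\Gamma$ be the graph on the flags in which two flags are adjacent if they differ in exactly one face. It is standard that $\Gamma$ is connected, and that each flag has exactly one neighbour differing from it in a given dimension [16]. Consequently, an automorphism of the face lattice that fixes one flag fixes all of them.

Let $r_i$ be the permutation of the flags induced by $\tau_i$. The finite group $W=\langle r_1,\dots,r_m\rangle$ thus acts freely. Each $r_i$ is non-trivial, so $\tau_i$ moves some vertex of $K$. It does so along $v_i$, and therefore the $r_i$ are distinct.

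*The two sides of $r_i$.* Call a proper face *high* if it lies in the graph of $\beta^+$ but not in that of $\beta^-$, and *low* in the opposite case. The map $\tau_i$ exchanges high and low faces. Any other proper face lies in both graphs or is an intersection of parallel walls, so it is mapped onto itself.

A high face and a low face cannot be nested, and $r_i$ fixes no flag. Hence every flag contains a high face or a low face, but not both. This splits the flags into sets $\Gamma_i^+$ and $\Gamma_i^-$, which $r_i$ exchanges. If adjacent flags lie on different sides, their common faces are neither high nor low, and so are fixed. It follows that

$$\text{every edge between }\Gamma_i^+\text{ and }\Gamma_i^-\text{ has the form }\{\Phi,r_i\Phi\}.\tag{1}$$

The group $W$ acts orthogonally on the real functions on flags. Call such a function $g$ *$i$-odd* if $r_ig=-g$.

**Lemma 2.** *There are $i$-odd functions $\alpha_i$, positive on $\Gamma_i^+$, such that $\alpha_j-r_i\alpha_j\in\mathbb R\alpha_i$ for all $i,j$.*

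*Proof.* Fold $\Gamma$ onto $\Gamma_i^+$ by applying $r_i$ to $\Gamma_i^-$. By (1), edges go to edges or to single vertices, so $\Gamma_i^+$ is connected.

The adjacency operator $A$ of $\Gamma$ commutes with $W$. Identify $i$-odd functions with their restrictions to $\Gamma_i^+$. By (1), $A$ acts on them as the adjacency matrix of $\Gamma_i^+$ minus a diagonal matrix. Add a multiple of the identity and apply the Perron–Frobenius theorem. It shows that the largest eigenvalue $\lambda_i$ of $A$ on $i$-odd functions is simple, with an eigenfunction $\alpha_i$ that is positive on $\Gamma_i^+$.

The function $g=\alpha_j-r_i\alpha_j$ is $i$-odd and satisfies $Ag=\lambda_jg$. Thus $g=0$ if $\lambda_j>\lambda_i$, and $g\in\mathbb R\alpha_i$ if $\lambda_j=\lambda_i$.

Suppose $\lambda_j<\lambda_i$. The first case, with the indices exchanged, gives $r_j\alpha_i=\alpha_i$, so $r_j$ preserves both sides of $r_i$. Take an edge $\{\Phi,r_i\Phi\}$ between these sides. Its image under $r_j$ is another such edge, so (1) gives $r_jr_i\Phi=r_ir_j\Phi$. Since $W$ acts freely, $r_i$ and $r_j$ commute.

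Hence $r_i\alpha_j$ is $j$-odd with eigenvalue $\lambda_j$, and equals $\pm\alpha_j$. With the minus sign, the edge $\{\Phi,r_i\Phi\}$ would join the two sides of $r_j$. Then (1) would give $r_i\Phi=r_j\Phi$, and so $r_i=r_j$, which is false. Therefore $g=0$, and the lemma is proved. ∎

Let $U$ be the span of the $\alpha_i$. By the lemma, $U$ is $W$-invariant and $r_i$ acts on it as the orthogonal reflection along $\alpha_i$. It remains to find an isomorphism $U\to\mathbb R^d$ that takes each $\alpha_i$ to a multiple of $v_i$.

*Identifying $U$ with $\mathbb R^d$.* For a wall $F$, let $\bar F$ be the mean of its vertices, and let $\nu_F$ be its outer normal with length equal to its area. Write $F_\Phi$ for the wall in the flag $\Phi$. Define $\varphi:U\to\mathbb R^d$ by $\varphi(g)=\sum_\Phi g(\Phi)\bar F_\Phi$. Then

$$\varphi(\alpha_i)=\sum_{\Phi\in\Gamma_i^+}\alpha_i(\Phi)\,\bigl(\bar F_\Phi-\bar F_{r_i\Phi}\bigr).$$

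For $\Phi\in\Gamma_i^+$ the wall $F_\Phi$ is upper or parallel. The bracket is a positive multiple of $v_i$ in the first case and zero in the second. So $\varphi(\alpha_i)$ is a positive multiple of $v_i$, and $\varphi$ is onto.

In the other direction, let $Nv$ be the function $\Phi\mapsto\nu_{F_\Phi}\cdot v$, and let $\psi(v)$ be its orthogonal projection to $U$. Walls exchanged by $\tau_i$ have the same projection along $v_i$, so $Nv_i$ is $i$-odd. It is also non-negative on $\Gamma_i^+$ and not identically zero, whence $\langle Nv_i,\alpha_i\rangle>0$.

The projection to $U$ commutes with $r_i$. Thus $\psi(v_i)$ is a non-zero $i$-odd element of $U$, that is, a non-zero multiple of $\alpha_i$. So $\psi:\mathbb R^d\to U$ is onto and $\dim U\le d$. Hence $\varphi$ is an isomorphism, and it carries the inner product of $U$ to the one required. ∎

Up to linear maps there are only countably many finite reflection groups. The sets of $d+2$ directions have $(d+2)(d-1)$ parameters, whereas the projective group has only $d^2-1$. So for almost every choice of $d+2$ directions, no sensor and no window will do.

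### 3.2 Grids

The sensor constructed above has just one cell. Asking for a grid, which can be made as fine as we please, singles out the crystallographic systems.

**Theorem 3.** *There is a grid with an ε-stationary window feature if and only if $V$ lies in a crystallographic root system. In that case there are arbitrarily fine grids on which $(K_{t-1},K_t)$ is the state of a deterministic MDP.*

*Proof.* If the group preserves a lattice, it preserves the Voronoi cell of the origin for the given inner product. This cell and its translates are therefore matched. They form a grid, which can be scaled at will.

Conversely, let the cells be $K+\Lambda$ with $K$ matched. By a theorem of Minkowski, a convex polytope that tiles by translations is centrally symmetric (see [15]), so assume $K=-K$. Write $K^F=K+t_F$. The vectors $t_F$ generate $\Lambda$. From $F=K\cap(K+t_F)$ we get $F-t_F=-F$, and so $t_F=2\bar F$. Writing $\tau=\tau_i$, we obtain

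$$t_{\tau F}-t_F\in\mathbb Rv_i.\tag{2}$$

We claim that

$$\tau(x-t_F)=\tau(x)-t_{\tau F}\qquad\text{for }x\in F.\tag{3}$$

If $F$ is parallel to $v_i$, then $\tau F=F$, and $\tau$ reverses the chords of $F$ and of its translate $-F$. This gives (3). Otherwise, since $\tau$ commutes with $x\mapsto-x$, both sides of (3) lie on the wall $-\tau F$. By (2) they differ by a multiple of $v_i$. That wall is not parallel to $v_i$, so they are equal.

The cells containing a given point are connected through walls containing that point. Hence the torus $\mathbb R^d/\Lambda$ is obtained from $K$ by the identifications $x\sim x-t_F$ for $x\in F$. By (3), $\tau$ descends to a continuous involution of the torus, which fixes $0$. Let $L_i$ be the induced automorphism of the fundamental group $\Lambda$, extended linearly to $\mathbb R^d$.

The class $t_F$ is represented by a path in $K$ from $0$ to some $x\in F$, followed by a path in $K$ from $x-t_F$ to $0$. So (3) gives $L_it_F=t_{\tau F}$. By (2), $L_i$ is a non-trivial linear involution whose $(-1)$-eigenspace is $\mathbb Rv_i$.

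All the $L_i$ permute the finite set $\{t_F\}$, so they generate a finite group preserving $\Lambda$. Averaging an inner product over this group makes them orthogonal reflections. ∎

The irreducible finite reflection groups are classified [11]. The crystallographic ones, $A_r$, $B_r$, $D_r$, $G_2$, $F_4$, $E_6$, $E_7$ and $E_8$, have $r(r+1)/2$, $r^2$, $r(r-1)$, 6, 24, 36, 63 and 120 reflections respectively. The others are dihedral, or are $H_3$ and $H_4$, with 15 and 60 reflections. Maximizing over crystallographic direct sums gives the middle row of Table 1. In the plane the maximum is attained by the honeycomb, with headings $30^\circ$ apart.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| sensor-based, arena $\mathbb R^d$ | 3 | 4 | 6 | 7 | 9 | 10 | 12 | 13 | 15 | 16 | $\lfloor3d/2\rfloor$ |
| window, any grid | 6 | 9 | 24 | 25 | 36 | 63 | 120 | 121 | 126 | 129 | $d^2$ |
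| recursive, cubic grid | 4 | 9 | 16 | 25 | 36 | 49 | 64 | 81 | 100 | 121 | $d^2$ |

**Table 1. The largest number of directions compatible with $\varepsilon<1/2$.** The rows follow from Theorems 4, 3 and 5 respectively. Every entry is attained with $\varepsilon=0$.

For $d=2$, $d=8$ and $d\ge15$, irregular sensors do no better than grids.

**Corollary 1.** *If a sensor with arena $\mathbb R^d$ has an ε-stationary window feature, then $m\le d\max(d,15)$. For $d=2$ we have $m\le6$.*

*Proof.* Let $d=2$, and take a vertex at which $k\ge3$ cells meet. Draw the line through it parallel to $v_i$, and let $n_i$ be the number of its two rays that run along walls. Then $\sum_i n_i\le k$, and the line touches at least $k-2-n_i$ of the cells only at the vertex. In such a cell the two walls at the vertex are matched to each other, so their far ends determine $v_i$. Each cell is therefore counted for at most one $i$. This gives $m(k-2)\le2k$, and so $m\le6$.

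In general, split the root system given by Theorem 2 into irreducible components. One of rank $r\ne2$ has at most $r\max(r,15)$ directions. For one of rank 2, intersect the sensor with a generic translate of its plane. The resulting polygons are matched for the directions of $V$ in that plane, so there are at most six of these. Summing over the components finishes the proof. ∎

### 3.3 Sensor-based Features

Without memory, far fewer sets of directions are possible.

**Theorem 4.** *There is a sensor with arena $\mathbb R^d$ whose sensor-based feature is ε-stationary if and only if $\mathbb R^d$ is a direct sum of subspaces that together contain $V$, each of one of two types:*

- *a line containing one direction;*
- *a subspace of dimension $r\ge2$ containing $r+1$ directions, any $r$ of which are independent.*

*In particular, the largest possible $m$ is $\lfloor3d/2\rfloor$.*

*Proof.* In a summand of the second type, choose coordinates in which the directions are $e_1,\dots,e_r$ and $(1,\dots,1)$, up to scale. Use the Freudenthal triangulation [8], whose cells are the integer translates of the simplices

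$$1\ge y_{\sigma(1)}\ge\dots\ge y_{\sigma(r)}\ge0,$$

with $\sigma$ a permutation. Each module tightens exactly one of these inequalities. Divide each one-dimensional summand into intervals. The products of these cells satisfy the condition of Theorem 1(a).

Conversely, suppose that condition holds. For a cell $K$, form a graph on its walls, in which edge $i$ joins the two walls not parallel to $v_i$. The linear map $v\mapsto(\nu_F\cdot v)_F$ is injective. Since $\sum_F\nu_F=0$, it sends $v_i$ to a non-zero multiple of the signed incidence vector of edge $i$. Hence the minimal dependent subsets of $V$ are exactly the cycles of the graph. If no two cycles share an edge, we have the required decomposition.

Otherwise the graph contains two vertices joined by three internally disjoint paths. The edges of these paths give $r+2$ directions spanning a subspace of dimension $r$, and any two of them lie in a common minimal dependent set. Keep only these directions, and intersect the sensor with a generic translate of their span. The condition of Theorem 1(a) is inherited.

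The graph of every cell now has no isolated vertex, because the directions span. Any two of its edges lie on a cycle, so it is connected and has $r+1$ vertices. Every cell is therefore a simplex. The direction joining walls $F$ and $F'$ is parallel to all other walls, so it runs along the edge between the vertices opposite $F$ and $F'$.

A graph with $r+1$ vertices and $r+2$ edges has a vertex of degree at least three. So some wall $F$ of a cell $K$ is transversal to three directions $a,b,c$. Let $p$ and $p'$ be the vertices of $K$ and $K^F$ opposite $F$. Rescale the directions so that $p+a$, $p+b$ and $p+c$ are vertices of $F$. The same three directions run along edges from $p'$, which is on the other side of $F$. Hence, for a single $\lambda>0$, the points $p'-\lambda a$, $p'-\lambda b$ and $p'-\lambda c$ are also vertices of $F$.

Distinct edges of a simplex are not parallel. Comparing the edges parallel to $a-b$ thus gives $p'-\lambda a=p+b$. Likewise $p'-\lambda a=p+c$, a contradiction. ∎

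### 3.4 Recursive Features and Non-linear Modules

A limit on the number of modules remains when the memory is arbitrary and the paths are curved. Let the modules be $\pm u_1,\dots,\pm u_m$, where the $u_i$ are smooth bounded vector fields on $\mathbb R^d$. Let the sensor be the cubic grid of mesh $h$, so that each coordinate is quantized separately. The proof below uses only runs that cross walls transversally, so the treatment of tangencies is immaterial.

**Theorem 5.** *Suppose that at some point $o$ the vectors $u_i(o)$ are non-zero and pairwise non-parallel. If $m>d^2$, then for all sufficiently small $h$ no recursive feature is ε-stationary. The bound $d^2$ is attained.*

*Proof.* The cube is matched for the $d^2$ directions $e_i$ and $e_i\pm e_j$. On the cubic grid the feature $(K_{t-1},K_t)$ needs only $2d$ memory states. This proves the last claim.

Now let $m>d^2$. At most $d$ of the vectors $u_i(o)$ lie on coordinate axes. Label each of the others by a pair of its non-zero coordinates and the sign of their product. There are $d(d-1)$ labels, so two fields $a,b$ share one. After permuting and reflecting the axes and changing the signs of the fields, we have $a_1>0>a_2$ and $b_1>0>b_2$ near $o$.

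Put the origin at a grid vertex nearest to $o$, and let $H=\{y_1=0,\ y_2>0\}$. From $x\in H$ near $o$, follow $a$ until $y_2=0$, and then follow $-b$ until $y_1=0$. Call this a *round*, and let $Tx\in H$ be its end point. As $x\to o$ and $h\to0$,

$$\frac{Tx-x}{x_2}\longrightarrow w=\frac{a-(a_1/b_1)\,b}{|a_2|},$$

with the fields evaluated at $o$. Here $w_1=0$ and $w\ne0$. Exchanging $a$ and $b$ replaces $T$ by $T^{-1}$, and $w$ by a negative multiple of itself.

Choose $j$ with $w_j\ne0$. We may assume $w_j>0$. There are then a small open ball $B$ about $o$ and constants $c,C>0$ such that, for all small $h$ and all $x\in H\cap B$:

- $T$ and $T^{-1}$ move $x$ by at most $Cx_2$;
- $T$ raises, and $T^{-1}$ lowers, the $j$-th coordinate by at least $cx_2$.

Put $\theta=h$ if $j=2$, and $\theta=0$ otherwise, so that $y_j=\theta$ is a grid hyperplane. Let $E_n$ be the open set of $x\in H$ such that $x,Tx,\dots,T^nx\in B$ and

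$$(T^{n-1}x)_j<\theta<(T^nx)_j.$$

For small $h$, every $E_n$ is non-empty. To see this, iterate backwards from a point $z\in H$ with $z_j$ just above $\theta$. If $j=2$, take $z$ near $he_2$. The backward displacements then sum to at most $(C/c)z_2$, so the orbit stays in $B$. If $j\ne2$, take $z$ so close to the origin that $n$ backward iterates stay in $B$.

A round can be executed from the readings alone: use $a$ until they show $y_2<0$, and then $-b$ until they show $y_1<0$. The last reading of the round shows whether $y_j>\theta$. By Sard's theorem, almost every run crosses walls only transversally and in their relative interiors. Such a run has finitely many ticks and can be undone.

For each $n$, choose a sequence of readings for $n$ rounds that has positive probability on $E_n$. Form the history consisting of these rounds followed by their undoing. After this history, the readings of the next $n$ rounds are certain, and round $n$ is the first to end with $y_j>\theta$.

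The ball $B$ meets finitely many cells, so two of these histories, say those for $n<n'$, end in the same feature value. By Lemma 1, applied step by step, they produce the same readings for $n$ rounds. But round $n$ ends with $y_j>\theta$ after the first history and with $y_j<\theta$ after the second, a contradiction. ∎

Theorem 2 itself does not extend to recursive features. Let $d\ge9$, and let $V$ consist of the $e_i$, the $e_i-e_j$ and $(1,\dots,1)$. Take a box of unit cubes as the arena. The wall, the side and the order of the coordinates of $x$ within its cube determine the same data after any step. So Theorem 1(c) gives an exact MDP.

This $V$ lies in no root system. It does not split as a direct sum, so such a system would be $A_d$, $B_d$ or $D_d$. In suitable coordinates, $V$ would then be among the directions $e_i$, $e_i\pm e_j$. That property survives factoring out one of the directions, so four distinct directions in a planar quotient would have cross-ratio $-1$, $2$ or $1/2$. But factoring $e_2-e_3,e_4,\dots,e_d$ out of $V$ leaves $(1,0)$, $(0,1)$, $(1,-1)$ and $(1,2)$, which have cross-ratio $-2$ in a suitable order.

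## 4 Related Work

The clock, the three kinds of features and ε-stationarity come from Kalmár et al. [13]. Asada et al. [3] also continued an action until the perceived state changed. Szita et al. [17] and Csáji and Monostori [5] extended the convergence theory to further algorithms and to varying costs, taking ε-stationarity as a hypothesis.

The closest recent work in RL is that of Eberhard et al. [7]. They prove that Q-learning which changes its action only when the feature changes finds an optimal reactive policy under a condition called rewire-robustness. This covers quasi-Markov environments, in which the distribution of the entry point into a feature does not depend on the past. Their conditions are assumptions on a given finite environment, whereas we determine for which modules Markovian features can be designed. In our positive examples the entry point does depend on the past.

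In hybrid systems, Lunze et al. [14] studied partitions for which a quantized linear system is deterministic. The equivalence in Theorem 1(c) is the usual bisimulation [2], and ordering the coordinates within a cube is the region construction of Alur and Dill [1]. Asarin et al. [4] used the position on a wall to store unbounded information, an idea that also underlies Theorem 5.

On the geometric side, the planar case of the statement that a matched cell forces a root system is essentially due to Gardner and McMullen [10], who met it in X-ray tomography. Gardner and Gritzmann [9] showed that at most six lattice directions can occur there. Theorem 2 carries the former result to all dimensions, with facets as the objects being paired. Folding a graph along a reflection is a standard device for Coxeter groups [6], and reflection representations were realized in graph eigenspaces by Ivrissimtzis and Peyerimhoff [12]. We know of no earlier version of Theorem 2 for $d\ge3$, or of the necessity statements in Theorems 3–5.

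## 5 Summary and Conclusions

We asked which modules allow feature-based time discretization to produce an ε-stationary MDP. For straight motions and window features the answer is the root systems, and on grids it is the crystallographic ones. For these, one remembered reading gives an exact MDP on a suitable sensor. For directions outside every root system, neither finer cells nor longer windows bring ε below $1/2$. On fine cubic grids, more than $d^2$ directions defeat every finite memory, even when the modules are non-linear.

The results concern noiseless modules that can be reversed, and convex cells meeting face to face. They do not conflict with the experiments of [13], whose grasping and hitting modules cannot be undone. They do show that adding a module can destroy ε-stationarity, since it lets the robot learn more about its position than the features retain. The classification for recursive features remains open, as does the question of whether every tiling of $\mathbb R^d$ by matched cells forces a crystallographic system.
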